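# OPTIMAL CONCEPT DECOUPLERS ARE VECTOR QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Decoupling Concept Bottleneck Model (DCBM) passes an expert's corrections from explicit to implicit concepts through a decoupling network. This network minimizes the mutual information (MI) between the explicit concepts and a residual, plus an energy penalty. We ask which functions this objective selects. Suppose that the implicit concepts are a linear function of $d$ explicit ones plus Gaussian noise, and that the concepts are spread beyond an explicit threshold. We prove that every near-minimizer is close to a fixed multiple of the rounding error of a near-optimal vector quantizer. Within $O(1)$ of the infimum, the squared distance is $O(\log^2 d)$, while the decoupler has energy of order $d$. We also determine the infimum up to an additive constant: it exceeds the randomized optimum by $\frac12\log d+O(1)$. The objective is a deterministic state masking problem, for which, to our knowledge, only the first-order term was known. Finally, $L$-Lipschitz decouplers miss the randomized optimum by $\Omega(d/(1+L)^2)$, and near-minimizers can make far worse interventions than a linear map.

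## 1 INTRODUCTION

A Concept Bottleneck Model (Koh et al., 2020) predicts labels from concepts that a human can inspect and correct. When the annotated concepts are insufficient, DCBM [DCBM] supplements the explicit concepts $\hat c$ with implicit ones $\tilde c$. The two are dependent, so a correction of $\hat c$ should also change $\tilde c$. DCBM therefore writes $\tilde c$ as $f_{\rm DEC}(\hat c)$ plus a residual, and holds the residual fixed during interventions. It chooses $f_{\rm DEC}$ by minimizing

$$\mathrm{MI}\big(\hat c;\ \tilde c-f_{\rm DEC}(\hat c)\big)+\eta\,\mathbb E\|f_{\rm DEC}(\hat c)\|^2, \tag{1}$$

which is the population form of its Eq. 4.

However, the minimizers of (1) have not been studied. In a linear Gaussian model one would expect a shrunken regression function, as in ridge regression. We show that this expectation fails. The fine detail of $\hat c$ carries much information and little energy, so it is cheap to remove. The coarse position carries much energy and is best left in the residual. A quantizer separates these two scales, and we prove that every near-optimal decoupler is essentially built from one.

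Our contributions are as follows.

• We prove an inverse theorem that recovers a near-optimal quantizer from any near-optimal measurable decoupler.

• We find the infimum of (1) up to a constant independent of $d$. Known lower bounds of size $\frac12\log d$ concern discrete messages. Ours holds for arbitrary real-valued maps observed through noise.

• We bound the objective value of Lipschitz networks from below and compute the intervention error of all near-minimizers.

## 2 THEORETICAL RESULTS

We first normalize the problem and then summarize the answer. Logarithms are natural. We write $I$, $H$ and $h$ for MI, entropy and differential entropy.

### 2.1 THE DECOUPLING PROBLEM

Let $\tilde c=A\hat c+\tau N$, where $A$ is injective and $N$ is standard Gaussian and independent of $\hat c\in\mathbb R^d$. Deleting the component of $f_{\rm DEC}$ orthogonal to the range of $A$ increases neither term of (1), so we work inside that range. In orthonormal coordinates, put $X=A\hat c/\tau$, $f=f_{\rm DEC}/\tau$ and $a=2\eta\tau^2$. Then (1) becomes

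$$J(f)=I(X;Y)+\frac a2\,\mathbb E\|f(X)\|^2,\qquad Y=X-f(X)+N. \tag{2}$$

A *decoupler* is any measurable $f:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|f(X)\|^2<\infty$. For $0<a<1$, define

$$s=\frac1{a(1-a)},\qquad J_0=h(X)-\frac d2\log\frac{2\pi}a-\frac{ad}2,\qquad \delta(f)=J(f)-J_0 .$$

We call $\delta(f)$ the *deficit*. In our setting, $J_0$ is the optimum over decouplers with private randomness (Lemma 1).

A *quantizer* is a measurable $q:\mathbb R^d\to\mathbb R^d$ with countable range. Its *redundancy* is the excess of its rate–distortion Lagrangian over Shannon's lower bound:

$$\varepsilon(q)=H(q(X))+\frac{\mathbb E\|X-q(X)\|^2}{2s}-h(X)+\frac d2\log(2\pi s).$$

To each quantizer we associate the map $f_q(x)=(1-a)(x-q(x))$.

### 2.2 MAIN THEOREM

Precise statements and proofs are in Appendix B.

**Theorem 1 (Informal).** *Suppose that $X$ is the sum of $\mathcal N(0,sI)$ noise and a vector with independent, nondegenerate coordinates. Then*

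$$\inf_f J(f)=J_0+\tfrac12\log d+O(1).$$

*For every $f$ within $O(1)$ of this infimum, there is a quantizer $q$ with*

$$\mathbb E\|f(X)-f_q(X)\|^2=O(\log^2d),\qquad \varepsilon(q)=O(\log^3d).$$

*If only $\delta(f)=o(d)$, both quantities can be made $o(d)$.*

The hypothesis covers correlated Gaussian concepts when the spectrum of $\mathrm{Cov}(X)$ lies in a fixed compact subset of $(s,\infty)$. It also covers independent binary concepts whose normalized logits have Gaussian spread of variance at least $s$. The threshold cannot be lowered: for centered Gaussian concepts with spectrum at most $s$, a linear decoupler is optimal (Appendix B.4).

## 3 METHODOLOGY

### 3.1 SPLITTING THE NOISE

Put $w(x)=(1-a)x-f(x)$, so that $Y=aX+w(X)+N$. For $f=f_q$, the map $w=(1-a)q$ is constant on each cell. Our task is to show that a small deficit forces similar behavior.

We split $Y$ into two observations, one of which sees only $w(X)$. The information gained from that observation is charged to the deficit. As a result, the pair determines $w(X)$ with total squared error at most $4\delta(f)$, while leaving $X$ nearly Gaussian.

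### 3.2 FROM SPLITTING TO STRUCTURE

For the inverse theorem, we repeatedly observe $X$ and resample it from the posterior. Along this chain $w$ barely moves, and the rest of $X$ is forgotten at a geometric rate. After $O(\log d)$ steps we obtain a near-optimal test channel for lossy compression, which we convert into a quantizer.

For the lower bound, we compare the posterior with a Gaussian. Their log-likelihood ratio is a sum of $d$ terms, independent under the Gaussian, plus a remainder. The remainder has a dimension-free bound. Anti-concentration of the sum at scale $\sqrt d$ then forces a divergence of $\frac12\log d-O(1)$.

## 4 CONSEQUENCES FOR HUMAN-MACHINE INTERACTION

**Forward Intervention.** If an expert replaces $X$ by $X^*$, DCBM uses the implicit concepts $f(X^*)+Y$. The linear model prescribes $X^*+N$. For an independent copy $X^*$ of $X$, the mean squared error is

$$\mathcal E(f)=2\operatorname{tr}\mathrm{Cov}(X-f(X)).$$

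Theorem 4 computes this error for every near-minimizer. For example, take $A\hat c\sim\mathcal N(0,I)$, $\tau=0.1$ and $\eta=1$. Every decoupler with deficit $o(d)$ has $\mathcal E(f)/\mathcal E(0)\to0.49$. The minimizer among maps $f(x)=(1-g)x$ satisfies $\frac12\log(1+100g^2)\le1$, by comparison with $g=0$. Its error ratio is therefore $g^2<0.07$. Here, optimizing (1) more thoroughly makes interventions worse.

**Smooth Networks.** Theorem 4 also shows that a network needs a Lipschitz constant of order at least $\sqrt{d/\log d}$ to come within $O(\log d)$ of the infimum. A network with a bounded Lipschitz constant stays a fixed amount per coordinate above it.

## 5 DISCUSSION AND CONCLUSION

Above an explicit threshold, MI-based decoupling and entropy-coded vector quantization have the same near-minimizers and the same second-order cost. The analysis has three limitations. (1) It concerns the population objective with exact MI, and we do not claim that gradient training finds these solutions or that trained DCBMs lie above the threshold. (2) It assumes isotropic Gaussian noise and coordinates that are independent after a rotation. (3) We do not know whether the logarithmic factors in Theorem 3 or the exponent of $L$ in Theorem 4 are sharp.

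# A RELATED WORKS

**Concept Models with Side Channels.** Havasi et al. (2022) use a side channel to reduce leakage. Marcou et al. (2026) propagate interventions to residual variables by Gaussian conditioning. Objective (1) comes from [DCBM], where it is evaluated empirically.

**State Masking.** Problem (2) is a deterministic, zero-rate form of the problem of Merhav & Shamai (2007), who solve the Gaussian case to first order. Zhao et al. (2012) give a single-letter formula for the least output entropy under deterministic actions. The leading term $J_0$ belongs to this line of work. These results give neither a second-order term nor a description of all good encoders.

The map $x\mapsto q(x)+a(x-q(x))$ is familiar from dirty-paper coding (Costa, 1983) and distortion-compensated quantization (Chen & Wornell, 2001). That quantization can beat linear maps in a Gaussian problem goes back to Witsenhausen (1968); see also Grover et al. (2010). Our contribution is the converse statement that this form is forced.

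**Redundancy.** A term $\frac12\log d$ is known for lossy compression (Zhang et al., 1997) and channel simulation (Sriramu & Wagner, 2024; Flamich et al., 2025). Those converses use the cells of a discrete encoder, and a decoupler has no cells. Since $\delta(f_q)\le\varepsilon(q)$, our lower bound implies the corresponding quantization bound for our sources. Our upper bound is a routine use of the Poisson representation of Li & El Gamal (2018).

**Techniques.** Rotating two Gaussian noises is a standard device (Geng & Nair, 2014). Controlling posterior covariances along a Gaussian observation process is the idea behind stochastic localization (Eldan, 2013). Theorem 3 is related in spirit to the work of Eldan et al. (2020), who describe near-extremizers of the logarithmic Sobolev inequality by Gaussian mixtures.

# B THEORETICAL RESULTS

## B.1 ASSUMPTIONS

**Assumption 1.** *We have $0<a<1$ and $X=V+\sqrt s\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $V$. The coordinates of $V$ are independent, and for some $\kappa>0$ they satisfy $\mathrm{Var}(V_i)\ge\kappa$ and $\mathbb EV_i^4\le1/\kappa$.*

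This assumption is in force in B.2 and B.3. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $a$ and $\kappa$. We write $\mathrm{mmse}(U\mid O)=\mathbb E\|U-\mathbb E[U\mid O]\|^2$. We use five published facts.

**(F1) Gaussian observations** (Guo et al., 2005; Fujisaki et al., 1972). Let $\Xi$ be square-integrable, let $M$ be side information, and let $B$ be an independent Brownian motion. Put $O_\gamma=(M,\gamma\Xi+B_\gamma)$. Then $O_\gamma$ is a sufficient statistic for the observations up to time $\gamma$, and
$$I(\Xi;O_\gamma\mid M)=\tfrac12\int_0^\gamma\mathrm{mmse}(\Xi\mid O_u)\,du.$$
Also $d\,\mathbb E[\Xi\mid O_\gamma]=\mathrm{Cov}(\Xi\mid O_\gamma)\,d\bar B_\gamma$ for a Brownian motion $\bar B$. By Itô's isometry, for each subvector $\Xi_1$, the function $\mathrm{mmse}(\Xi_1\mid O_\gamma)$ is absolutely continuous with derivative $-\mathbb E\|\mathrm{Cov}(\Xi_1,\Xi\mid O_\gamma)\|_F^2$.

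**(F2) Gaussian divergence** (Nualart, 2006, Section 1.3). For $U\sim\mathcal N(0,\theta I)$ and a smooth vector field $z=z(U)$,
$$\mathbb E\big(\langle U,z\rangle-\theta\operatorname{div}z\big)^2\le\theta\,\mathbb E\|z\|^2+\theta^2\,\mathbb E\|\nabla z\|_F^2.$$

**(F3) Kolmogorov–Rogozin inequality** (Petrov, 1995, Chapter 2). Let $\mathcal Q(\zeta,\nu)=\sup_t\Pr(t\le\zeta\le t+\nu)$. There is a universal $C_0$ such that, for independent $\zeta_i$ and $0<\nu\le1$,
$$\mathcal Q\Big(\sum_i\zeta_i,1\Big)\le \frac{C_0}{\nu}\Big(\sum_i\big(1-\mathcal Q(\zeta_i,\nu)\big)\Big)^{-1/2}.$$

**(F4) Functional representation** (Li & El Gamal, 2018). If $I=I(X;\hat V)<\infty$, one can write $\hat V=q_\Pi(X)$ with $\Pi$ independent of $X$ and $H(\hat V\mid\Pi)\le I+\log(I+1)+4$.

**(F5) Transport inequality** (Talagrand, 1996). For every law $\mu$,
$$W_2^2(\mu,\mathcal N(0,\sigma^2I))\le2\sigma^2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,\sigma^2I)).$$

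## B.2 AUXILIARY RESULTS

**Lemma 1.** *For every decoupler $f$ and every quantizer $q$ of finite redundancy,*

$$\delta(f)=\mathbb E\,\mathrm{KL}\big(P_{X|Y}\,\|\,\mathcal N(Y,I/a)\big),\qquad 0\le\delta(f_q)\le\varepsilon(q). \tag{3}$$

*The randomized decoupler $(1-a)(X-V)$, with $V$ drawn from $P_{V|X}$, has deficit zero.*

**Proof.** The expected divergence equals
$$-h(X\mid Y)+\frac d2\log\frac{2\pi}a+\frac a2\,\mathbb E\|X-Y\|^2.$$
Since $\mathbb E\|X-Y\|^2=\mathbb E\|f\|^2+d$, this is $\delta(f)$. The computation also applies to randomized decouplers. For the stated one, $X-Y=(1-a)\sqrt sG-N$ has law $\mathcal N(0,I/a)$. It is independent of $Y=V+a\sqrt sG+N$, because $a(1-a)s=1$.

For $f_q$ we have $Y=q+a(X-q)+N$ and $I(X;Y)\le H(q)+I(X;Y\mid q)$, where $q=q(X)$. Bound the last term by the expected divergence of $P_{Y|X}$ from $\mathcal N(q,I/(1-a))$. This gives
$$J(f_q)\le H(q)-\frac d2\big(\log(1-a)+a\big)+\frac{a^2(1-a)+a(1-a)^2}2\,\mathbb E\|X-q\|^2=J_0+\varepsilon(q).\qquad\square$$

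Let $p_i$ be the density of $X_i$, let $p=\prod_i p_i$, and put $\Lambda_i(x)=\log p_i(x)+x^2/(2s)$.

**Lemma 2.** *There is $c_1=c_1(a,\kappa)>0$ with $\Lambda_i''\ge c_1$ on $[-1,1]$. Moreover, $\mathrm{mmse}(V_i\mid X_i)\ge c$ and $\mathbb E(\log p_i(X_i))^2\le C$.*

**Proof.** Let $V_i'$ be an independent copy of $V_i$, and put $k_x(v)=e^{-(x-v)^2/2s}\le1$. Then
$$s^2\Lambda_i''(x)=\mathrm{Var}(V_i\mid X_i=x)\ge\tfrac12\,\mathbb E\big[(V_i-V_i')^2k_x(V_i)k_x(V_i')\big].$$
We have $\mathbb E(V_i-V_i')^2\ge2\kappa$. By the fourth-moment bound, the event $\max(|V_i|,|V_i'|)>r$ contributes at most $\kappa$ to this expectation, for a suitable $r=r(\kappa)$. Off this event, both kernels are bounded below when $|x|\le1$. This proves the first claim.

Jensen's inequality gives
$$-\frac{\mathbb E(x-V_i)^2}{2s}\le\log p_i(x)+\tfrac12\log(2\pi s)\le0.$$
The third claim follows. So does $p_i\ge c$ on $[-1,1]$, which together with the conditional variance bound gives the second claim. $\square$

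We now split the noise. Fix $f$, and write $\delta=\delta(f)$ and $w=w(X)=(1-a)X-f(X)$. Let $N_1\sim\mathcal N(0,2I)$, and let $B,B'$ be standard Brownian motions, with $X,N_1,B,B'$ independent. Define
$$M=2aX+w+N_1,\qquad S_\gamma=\gamma w+B_\gamma,\qquad S'_\beta=\beta X+B'_\beta,\qquad O_{\beta,\gamma}=(M,S'_\beta,S_\gamma).$$
With $b=a(1+a)$, put
$$Q_\beta=\mathcal N\Big(\frac{aM+S'_\beta}{b+\beta},\frac{I}{b+\beta}\Big),$$
$$D(\beta,\gamma)=\mathbb E\,\mathrm{KL}(P_{X|O_{\beta,\gamma}}\|Q_\beta),\qquad m(\beta,\gamma)=\mathrm{mmse}(w\mid O_{\beta,\gamma}).$$
By sufficiency, $m$ is nonincreasing in each argument.

**Lemma 3 (Splitting).** *For $\beta\ge0$ and $0\le\gamma\le\frac12$,*

$$D(\beta,\gamma)+\frac12\int_\gamma^{1/2}m(\beta,u)\,du\le\delta. \tag{4}$$

*In particular, $D(0,\frac12)\le\delta$ and $m(0,\frac12)\le4\delta$.*

**Proof.** The vectors $N=N_1/2+B_{1/2}$ and $N'=N_1/2-B_{1/2}$ are independent standard Gaussians, and
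$$M/2+S_{1/2}=aX+w+N=Y,\qquad W:=M/2-S_{1/2}=aX+N'.$$
Thus $O_{\beta,1/2}$ is equivalent to $(Y,W,S'_\beta)$.

Given $Y$, the pair $(W,S'_\beta)$ comes from $X$ through a fixed linear Gaussian channel. Apply this channel to the two priors $P_{X|Y}$ and $\mathcal N(Y,I/a)$. By the chain rule, the expected divergence between the posteriors is at most the divergence between the priors. The second posterior has precision $a+a^2+\beta$ and linear coefficient $aY+aW+S'_\beta$, so it is $Q_\beta$. By (3), $D(\beta,\frac12)\le\delta$.

Since $Q_\beta$ depends only on $O_{\beta,0}$, (F1) gives
$$D(\beta,\gamma)=D(\beta,0)+I(X;S_\gamma\mid O_{\beta,0})=D(\beta,0)+\frac12\int_0^\gamma m(\beta,u)\,du.$$
The left side of (4) therefore equals $D(\beta,\frac12)$. The bound on $m(0,\frac12)$ follows from (4) at $\beta=\gamma=0$ and monotonicity. $\square$

**Lemma 4.** *Let $P,Q$ be equivalent laws of $(X,O)$ with the same $O$-marginal, and write $\log\frac{dP}{dQ}=T+R$. Suppose that $\sup_tQ(t\le T\le t+1\mid O)\le1/\Gamma(O)$, where $\log\Gamma$ is bounded. Then*
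$$\mathrm{KL}(P\|Q)\ge\mathbb E\log\Gamma-4\log(1+\mathbb E_P|R|)-6.$$

**Proof.** Put $u=\log\Gamma-T-R$ and $\Psi=e^{-|u|/2}(1+|R|)^{-2}$. We have $e^{-|u|/2}\le4(1+|u|)^{-2}$ and $(1+|u|)(1+|R|)\ge1+|u+R|$. Hence $\Psi\le4(1+|T-\log\Gamma|)^{-2}$. Summing over unit intervals gives
$$\mathbb E_P[e^u\Psi]=\mathbb E_Q[\Gamma\Psi]\le8\sum_{k\ge1}k^{-2}\le14.$$
Treating $u\ge0$ and $u<0$ separately, we get $\mathbb E_P[e^{u_+/2}(1+|R|)^{-2}]\le15$. Jensen's inequality yields
$$\mathbb E_Pu_+\le2\log15+4\log(1+\mathbb E_P|R|).$$
Finally, $\mathrm{KL}(P\|Q)=\mathbb E\log\Gamma-\mathbb E_Pu$. $\square$

## B.3 MAIN RESULTS

**Theorem 2 (Optimal value).** *For every $d\ge1$,*
$$\tfrac12\log d-C\le\inf_f\delta(f)\le\inf_q\varepsilon(q)\le\tfrac12\log d+C.$$

**Proof.** The middle inequality is Lemma 1.

*Upper bound.* Let $\Pi=\{(t_j,v_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $dt\,P_V(dv)$, independent of $X$. Put $r(x,v)=\frac{dP_{V|X=x}}{dP_V}(v)$. Let $j_*$ minimize $t_j/r(X,v_j)$, and set $q_\Pi(X)=v_{j_*}$.

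Given $X$, the points $(t_j/r(X,v_j),v_j)$ form a Poisson process with intensity $dt\,P_{V|X}(dv)$. So $(X,v_{j_*})$ has the law of $(X,V)$, and $t_{j_*}/r(X,v_{j_*})$ is an independent unit exponential. Hence $\log t_{j_*}$ has mean at most $I(X;V)$. By Lemma 2 and independence of the coordinates, its variance is at most $Cd$.

Let $\psi$ be the normal density with the same mean and variance as $\log t_{j_*}$. The weights $\omega_j=\psi(\log t_j)/t_j$ satisfy $\mathbb E\sum_j\omega_j=1$. By the inequalities of Gibbs and Jensen,
$$H(j_*\mid\Pi)\le\mathbb E[-\log\omega_{j_*}]+\mathbb E\log\sum_j\omega_j\le I(X;V)+\tfrac12\log(2\pi eCd).$$
Also $I(X;V)+\mathbb E\|X-V\|^2/(2s)=h(X)-\frac d2\log(2\pi s)$. Thus $\mathbb E\,\varepsilon(q_\Pi)\le\frac12\log d+C$, and some realization of $\Pi$ satisfies the same bound.

*Lower bound.* Fix $f$. We may assume $\delta\le\log d$.

*Step 1: choosing the observation.* Write $m(\gamma)=m(\gamma,\gamma)$ and
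$$\Phi(\gamma)=\frac12\int_\gamma^{1/2}m(u)\,du,\qquad k(\gamma)=\mathbb E\|\mathrm{Cov}(w,X\mid O_{\gamma,\gamma})\|_F^2+\mathbb E\|\mathrm{Cov}(w\mid O_{\gamma,\gamma})\|_F^2.$$
Since $m(\gamma,u)\ge m(u)$ for $u\ge\gamma$, Lemma 3 gives

$$D(\gamma,\gamma)+\Phi(\gamma)\le\delta. \tag{5}$$

We have $\Phi'=-m/2$, and $m'=-k$ by (F1) with $\Xi=(w,X)$. Therefore
$$\int_0^{1/2}me^{-\Phi/4}\,d\gamma\le8,\qquad\int_0^{1/2}\frac{k}{(1+m)^2}\,d\gamma\le1.$$
By Markov's inequality, each of the conditions

$$m\le64e^{\Phi/4},\qquad k\le8(1+m)^2 \tag{6}$$

fails on a set of measure at most $1/8$. Fix $\gamma\in(0,\frac12)$ satisfying both. Let $O=O_{\gamma,\gamma}$ and let $P$ be the law of $(X,O)$. Let $Q$ have the same $O$-marginal and conditional law $Q_\gamma$. Both conditional densities are positive, and $\mathrm{KL}(P\|Q)=D(\gamma,\gamma)$.

*Step 2: decomposing the likelihood ratio.* Write $\simeq$ for equality up to an affine function of $X$ whose coefficients depend on $O$. The likelihood of $S'_\gamma$ cancels between the two conditional densities, so
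$$\log\frac{dP}{dQ}\simeq\log p(X)+\frac b2\|X\|^2-\frac14\|N_1\|^2-\frac1{2\gamma}\|B_\gamma\|^2.$$
Here $N_1=M-2aX-w$ and $B_\gamma=S_\gamma-\gamma w$ are regarded as functions of $(X,O)$. Put $\hat w=\mathbb E_P[w\mid O]$ and $z=w-\hat w$. Then
$$\|N_1\|^2=\|M-2aX-\hat w\|^2-2\langle N_1,z\rangle-\|z\|^2,$$
$$\|B_\gamma\|^2=\|S_\gamma-\gamma\hat w\|^2-2\gamma\langle B_\gamma,z\rangle-\gamma^2\|z\|^2.$$
Let $\theta=\frac12+\gamma$, $U=N_1/2+B_\gamma$ and $K=\mathrm{Cov}_P(w,aX+\theta w\mid O)$. Note that $b/2-a^2=1/(2s)$ and that $K$ depends only on $O$. We obtain $\log\frac{dP}{dQ}=T+R$, where

$$T=\xi_0(O)+\sum_{i=1}^d\big[\Lambda_i(X_i)+\xi_i(O)X_i\big],\qquad R=\langle U,z\rangle+\operatorname{tr}K+\frac\theta2\|z\|^2 \tag{7}$$

for some functions $\xi_i$.

*Step 3: bounding the remainder.* Under $P$, the vector $U\sim\mathcal N(0,\theta I)$ is independent of
$$\big(X,\ B'_\gamma,\ N_1-U/\theta,\ B_\gamma-\gamma U/\theta\big).$$
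Condition on this tuple. Moving $U$ by a vector $y$ moves $(M,S_\gamma)$ by $(y,\gamma y)/\theta$. Up to normalization, this multiplies the posterior density by $\exp(\langle y,ax+\theta w(x)\rangle/\theta)$.

The likelihood is Gaussian in $(x,w(x))$, so all these tilts are integrable and $\hat w$ is smooth in $U$. Differentiating gives $\theta\nabla_Uz=-K$. By (F2) and $a,\theta\le1$,
$$\mathbb E_P\big(\langle U,z\rangle+\operatorname{tr}K\big)^2\le m+\mathbb E\|K\|_F^2\le m+2k.$$
By (6), $\mathbb E_P|R|\le\sqrt{m+2k}+m/2\le5(1+m)$, and hence

$$4\log(1+\mathbb E_P|R|)\le\Phi(\gamma)+C. \tag{8}$$

*Step 4: anti-concentration.* Under $Q$ and given $O$, the $X_i$ are independent Gaussians with means $\mu_i(O)$ and variance $1/(b+\gamma)$. Call $O$ *good* if $|\mu_i|\le2r_0$ for at least $d/2$ indices, where $r_0$ is chosen next.

Let $E_1$ be the event that $|X_i|>r_0$ for more than $d/4$ indices. Let $E_2$ be the same event for $|X_i-\mu_i|$. By Chebyshev's inequality, independence and a union bound over subsets, some $r_0=r_0(a,\kappa)$ gives $P(E_1)\le e^{-d}$ and $Q(E_2)\le e^{-d}$. Data processing gives $P(E_2)\le(\delta+\log2)/d$. Outside $E_1\cup E_2$ the observation is good, so

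$$P(O\text{ is not good})\le e^{-d}+\frac{\log(2d)}d. \tag{9}$$

Set $\nu=\min(1,c_1/8)$. On $[-1,1]$, the function $\Lambda_i(x)+\xi_ix$ has at most two monotone pieces. Within either piece, it varies by at least $c_1l^2/2$ over an interval of length $l$. The preimage of any interval of length $\nu$ therefore has measure at most $1$ in $[-1,1]$. If $|\mu_i|\le2r_0$, the rest of $[-1,1]$ has conditional $Q$-probability at least $c$.

By (F3), Lemma 4 applies with $\Gamma=c\sqrt d$ for good $O$ and $\Gamma=1$ otherwise. By (9), $\mathbb E\log\Gamma\ge\frac12\log d-C$. Lemma 4 and (8) now give
$$D(\gamma,\gamma)\ge\tfrac12\log d-\Phi(\gamma)-C.$$
Together with (5), this proves $\delta\ge\frac12\log d-C$. $\square$

**Theorem 3 (Inverse theorem).** *Let $\log(2d)\le\Delta\le d$ and $\lambda=\log(3d/\Delta)$. For every decoupler with $\delta(f)\le\Delta$, there is a quantizer $q$ such that*
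$$\mathbb E\|f(X)-f_q(X)\|^2\le C\Delta\lambda,\qquad\varepsilon(q)\le C\Delta\lambda^2.$$

**Proof.** *Step 1: a resampling chain.* Let $O=O_{0,1/2}$, which we identify with $(M,S_{1/2})$. Start from $X^{(0)}\sim P_X$. Given $X^{(t)}$, draw $O^{(t)}=(M^{(t)},S^{(t)})$ from $P_{O|X}$, and then draw $X^{(t+1)}$ from $P_{X|O}$.

The chain is stationary. Its transition operator $\mathsf P$ on $L^2(P_X)$ is a conditional expectation composed with its adjoint, so it is self-adjoint with spectrum in $[0,1]$. On that interval $1-x^t\le t(1-x)$. By Lemma 3,

$$\mathbb E\|w(X^{(t)})-w(X^{(0)})\|^2=2\langle w,(1-\mathsf P^t)w\rangle\le2t\,m(0,\tfrac12)\le8t\delta. \tag{10}$$

*Step 2: freezing $w$.* Define a second process with the same start and the same kernel for $S^{(t)}$, but with
$$M^{(t)}\sim\mathcal N\big(2aX^{(t)}+w(X^{(0)}),\,2I\big),\qquad X^{(t+1)}\sim\mathcal N\Big(\frac{M^{(t)}}{1+a},\frac Ib\Big).$$
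We bound the divergence of the first process from the second by the chain rule. At time $t$, the draw of $M^{(t)}$ contributes one quarter of the left side of (10). The draw of $X^{(t+1)}$ contributes $D(0,\frac12)\le\delta$. Over $n$ steps the total is at most
$$\sum_{t=0}^{n-1}(2t+1)\delta=n^2\delta.$$

Put $\rho=2a/(1+a)<1$ and $v(x)=w(x)/(1-a)$, so that $f(x)=(1-a)(x-v(x))$. Given its start, the second process is a Gaussian autoregression with coefficient $\rho$ and center $v(X^{(0)})$. Its innovation variance is
$$\frac2{(1+a)^2}+\frac1b=s(1-\rho^2).$$
Its state at time $n$ therefore has conditional law $\mathcal N(\hat V,s_nI)$, where
$$s_n=s(1-\rho^{2n}),\qquad\hat V=v(X^{(0)})+\frac{\rho^n}{1-a}f(X^{(0)}).$$

*Step 3: a test channel.* Return to the first process and write $X'=X^{(n)}$, which has law $P_X$. Data processing gives
$$-h(X'\mid X^{(0)})+\frac d2\log(2\pi s_n)+\frac{\mathbb E\|X'-\hat V\|^2}{2s_n}\le n^2\delta.$$
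Take the least $n\ge1$ with $\rho^{2n}\le\Delta/(3d)$. Then $n\le C\lambda$ and $\frac d2\log(s/s_n)\le\Delta$. Since $s_n\le s$ and $\hat V$ is a function of $X^{(0)}$,

$$I(X';\hat V)+\frac{\mathbb E\|X'-\hat V\|^2}{2s}-h(X)+\frac d2\log(2\pi s)\le C\Delta\lambda^2. \tag{11}$$

Also $\mathbb E\|f\|^2\le2(J_0+\Delta)/a\le Cd$. By (10),

$$(1-a)^2\,\mathbb E\|v(X')-\hat V\|^2\le16n\delta+2\rho^{2n}\,\mathbb E\|f\|^2\le C\Delta\lambda. \tag{12}$$

*Step 4: extracting the quantizer.* Since $\Delta\lambda^2\le Cd$, (11) gives $I(X';\hat V)\le Cd$. By (F4) and $\Delta\ge\log(2d)$, we can write $\hat V=q_\Pi(X')$ with $H(\hat V\mid\Pi)\le I(X';\hat V)+C\Delta$. Almost every $q_\Pi$ is thus a quantizer, after modification on a null set.

Now (11) gives $\mathbb E\,\varepsilon(q_\Pi)\le C\Delta\lambda^2$, and the left side of (12) is $\mathbb E\|f-f_{q_\Pi}\|^2$. Both quantities are nonnegative for each value of $\Pi$. By Markov's inequality, some value makes both at most three times these bounds. $\square$

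**Theorem 4 (Interventions and smooth decouplers).**

*(i) If $\delta=\delta(f)\le d$, then*
$$\mathbb E\|f(X)\|^2=\frac{1-a}a\,d+O(\sqrt{d\delta}),\qquad\mathcal E(f)=\mathcal E(0)-2\Big(1+\frac1a\Big)d+O(\sqrt{d\delta}).$$

*(ii) Every $L$-Lipschitz decoupler satisfies $\delta(f)\ge cd/(1+L)^2$.*

**Proof.** (i) Let $Z=X-Y$. Apply (F5) to (3), conditionally on $Y$. This produces $Z'\sim\mathcal N(0,I/a)$, independent of $Y$, with $\mathbb E\|Z-Z'\|^2\le2\delta/a$. The triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E\|f\|^2+d}=\sqrt{d/a}+O(\sqrt\delta),$$
$$\sqrt{\operatorname{tr}\mathrm{Cov}(Y)+d/a}=\sqrt{\operatorname{tr}\mathrm{Cov}(X)}+O(\sqrt\delta).$$
Square both relations, and use $\operatorname{tr}\mathrm{Cov}(Y)=\mathcal E(f)/2+d$ and $\operatorname{tr}\mathrm{Cov}(X)\le Cd$.

(ii) Let $F^2=\mathbb E\|f\|^2$ and $0<t\le1/(2+2L)$. The map $x\mapsto x-tf(x)$ is a bi-Lipschitz bijection. For complex $|\zeta|\le\frac12$ we have $\log|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$. Applying this to the eigenvalues of $t\nabla f$ in the change-of-variables formula gives
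$$h(X-tf(X)\mid Y)\ge h(X\mid Y)-t\,\mathbb E\operatorname{div}f-t^2dL^2.$$
By Gibbs' inequality against $\mathcal N(Y,I/a)$, the left side is at most $\frac d2\log\frac{2\pi}a+\frac a2\big((1-t)^2F^2+d\big)$. Hence

$$\delta\ge t\big(aF^2-\mathbb E\operatorname{div}f\big)-t^2\big(dL^2+aF^2/2\big). \tag{13}$$

By Lemma 2, $\mathbb E\|\mathbb E[G\mid X]\|^2=d-\mathrm{mmse}(V\mid X)/s\le(1-c_2)^2d$ for a constant $c_2\in(0,1)$. Gaussian integration by parts gives
$$\mathbb E\operatorname{div}f=s^{-1/2}\,\mathbb E\langle G,f(X)\rangle\le(1-c_2)F\sqrt{d/s}.$$
We may assume $\delta\le c_3d$ for a small constant $c_3$, since otherwise the claim holds. Part (i) then gives $F^2\le Cd$ and $aF\ge(1-c_2/2)\sqrt{d/s}$. So (13) yields $\delta\ge ctd-Ct^2d(1+L)^2$. Choose $t$ to be a small constant multiple of $(1+L)^{-2}$. $\square$

## B.4 DISCUSSION OF THE MAIN THEORY

Nondegeneracy of $V$ is necessary. If $V$ is constant, the randomized decoupler of Lemma 1 is an affine map with zero deficit.

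The threshold $s$ is also necessary, by a maximum-entropy computation of the kind used by Merhav & Shamai (2007). Let $X\sim\mathcal N(0,\mathrm{diag}(\sigma_i^2))$ with $a(1-a)\sigma_i^2\le1$ for every $i$. Write $X_i-f_i(X)=u_iX_i/\sigma_i+\zeta_i$, where $\mathbb E\zeta_iX_i=0$, and put $r_i=\mathbb E\zeta_i^2$. We have $h(X\mid Y)\le\sum_ih(X_i\mid Y_i)$. Bounding each term through the error of the best linear estimator gives
$$J(f)\ge\sum_i\Big[\frac12\log\Big(1+\frac{u_i^2}{1+r_i}\Big)+\frac a2\big((\sigma_i-u_i)^2+r_i\big)\Big].$$

Each bracket attains its minimum over $u_i\in\mathbb R$ and $r_i\ge0$. At a stationary point with $r_i>0$, differentiation gives $1+r_i=u_i(\sigma_i-u_i)$ and $a\sigma_i(\sigma_i-u_i)=1$. Then
$$r_i=\frac{a(1-a)\sigma_i^2-1}{a^2\sigma_i^2}\le0,$$
which is a contradiction. Every minimum therefore has $r_i=0$, and a diagonal linear map attains the bound.

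In the original units, a linear decoupler is optimal for centered Gaussian concepts whenever
$$2\eta(1-2\eta\tau^2)\,\lambda_{\max}\big(\mathrm{Cov}(A\hat c)\big)\le1.$$
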